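# Lossless or Quantized Boosting from $\log x\le x-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting rates for smooth losses are usually obtained by differentiating the loss twice and applying a Taylor bound. Nock & Williamson (2019) introduced the Q-loss and RATBOOST, a boosting algorithm that runs in exact rational arithmetic. Their main theorem bounds its training loss in terms of the edges of the weak classifiers. We prove this theorem, with the same assumptions and constants, without a Taylor bound, a curvature estimate or convexity. Given the formulas for the loss and the weights, the only analytic fact needed is $\log x\le x-1$, and the key step is a single chain of inequalities with no case distinction. The same chain proves the companion theorem for quantized weights.

## 1. Introduction

Most convergence proofs in boosting have two parts. A scalar inequality bounds the change in the loss of one example when its margin moves. This inequality is then averaged over examples and summed over iterations. The second part is routine, and everything specific to the loss lies in the first.

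RATBOOST (Nock & Williamson, 2019) minimizes the convex surrogate $F$ of the Q-loss. It gives an example of margin $z$ a weight $w(z)$ that is rational on rational inputs. The main result of that paper, its Theorem 7, shows that RATBOOST is a boosting algorithm. Its Theorem 8 extends this to quantized weights. The scalar inequality needed for both is

$$F(z+d)\le F(z)-w(z)\,d+\frac{d^2}{4\varrho},\tag{1}$$

where $\varrho$ is the scale of the loss. The simplest existing route to (1) that we know has three steps:

(i) differentiate $F$ on each half-line, check that the kinks of its two terms cancel at $0$, and identify the derivative with $-w$;

(ii) differentiate again on each half-line and bound the curvature;

(iii) apply Taylor's theorem or the descent lemma.

Our contribution is to replace all three steps by one line. Write $z'=z+d$ and $\lambda=\log\frac{2\varrho+|z'|}{2\varrho+|z|}$. The line is

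$$|z'|-|z|-2\varrho\lambda\ \le\ |z'|\lambda\ \le\ \frac{|z'|(|z'|-|z|)}{2\varrho+|z|}\ \le\ \frac{z'd}{2\varrho+|z|}.$$

Its first two inequalities are $\log x\le x-1$, and its third is $zz'\le|zz'|$. The left end equals $2(F(z')-F(z))+d$, and the weight can be read off the right end.

We discuss earlier work in §2 and fix notation in §3. The scalar inequality is in §4, the two boosting theorems are in §5, and §6 concludes. Full proofs are in the Supplementary Material (SM) below, whose Sections 1 and 2 prove the main theorem. They rely on no result of Nock & Williamson (2019).

## 2. Related work

The scheme of bounding a loss by a quadratic, taking a step proportional to the edge and summing the gains appears in the gradient descent view of boosting of Mason et al. (1999). A short recent instance is Lemma 3.1 of Biau & Cadre (2017). These analyses assume a Lipschitz condition on the derivative, so applying them to the Q-loss requires steps (i) and (ii), and their proofs contain step (iii). We keep their averaging and summation unchanged.

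The original proof for RATBOOST is in the supplement of Nock & Williamson (2019), which we have not consulted. Nock & Mansour (2024) describe it as a first-order Taylor expansion, with a second derivative governing the rate. That later paper avoids derivatives for very general losses, but it does so for a different algorithm, using secants and an offset oracle. Mansour et al. (2022) treat a broad class of proper losses, with leveraging coefficients defined by an exact line search.

Two further ideas that we use are known. The first is to write a loss as an even function plus a linear one, as in Jaakkola & Jordan (2000) for the logistic loss and Patrini et al. (2016) in general. The second is the analysis of descent under a relative error in the gradient (Polyak, 1987, §4.2.3), which our treatment of quantization follows. We have not seen the chain displayed in §1 elsewhere.

## 3. Definitions

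▷ **Batch learning**: the training sample is $\{(\boldsymbol x_i,y_i):i=1,\dots,m\}$, with $y_i\in\{-1,1\}$. The symbol $\mathbb E_i$ denotes the uniform average over it. The *margin* of a real-valued classifier $H$ on example $i$ is $y_iH(\boldsymbol x_i)$.

▷ **Partial losses**: fix $\varrho>0$ and $\varepsilon\in(0,1/2)$. For $0<u\le1/2$, the Q-loss has partial losses

$$\ell_{-1}(u)\doteq\varrho\log\frac u\varepsilon,\qquad \ell_1(u)\doteq\varrho\left(\log\frac u\varepsilon-2+\frac1u\right).\tag{2}$$

For $1/2<u<1$, set $\ell_y(u)\doteq\ell_{-y}(1-u)$.

▷ **Link and surrogate**: the Bayes risk is $\underline L(p)\doteq\inf_u\{p\,\ell_1(u)+(1-p)\,\ell_{-1}(u)\}$. The canonical link is $\psi\doteq-\underline L'$, and the convex surrogate is $F(z)\doteq\sup_p\{\underline L(p)-pz\}$. Nock & Williamson (2019) write these as $\psi^Q$ and $F^Q$.

▷ **Mirror update**: for $d\in\mathbb R$ and $u\in(0,1)$, let $d\diamond u\doteq\psi^{-1}(-d+\psi(u))$. Define the *weight function* $w(z)\doteq\psi^{-1}(-z)$. By these definitions, the update shifts the argument of $w$:

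$$d\diamond w(z)=w(z+d).\tag{3}$$

## 4. The Q-loss

Any analysis of RATBOOST starts from explicit formulas for $F$ and $w$. They are due to Nock & Williamson (2019, Theorem 5). We rewrite them with absolute values only, and rederive them for completeness.

**Lemma 1** *For all $z\in\mathbb R$,*

$$F(z)=\frac{|z|-z}2-\varrho\log(2\varrho+|z|)+\varrho\log\frac\varrho\varepsilon,\qquad 1-2w(z)=\frac z{2\varrho+|z|}.\tag{4}$$

(proof in SM, Section 4) The argument of the logarithm in $F$ is also the denominator in $w$. Replacing the logarithm of a ratio by a rational bound therefore produces the weight directly, which gives the following Lemma.

**Lemma 2** *Inequality (1) holds for all $z,d\in\mathbb R$.*

(proof in SM, Section 1) The step $d$ may have any size and may carry the margin across $0$. This matters because the weak classifiers below are controlled only through their second moment.

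## 5. Boosting ensembles

Algorithm 1 recalls RATBOOST, with all quantities indexed by the iteration. Rationality of the inputs makes the algorithm lossless but plays no role in its convergence, so we allow real inputs.

---

**Algorithm 1** RATBOOST (Nock & Williamson, 2019)

**Input**: the sample, $T\in\mathbb N$, $\varrho>0$, $a>0$.

Set $H_0=0$ and $w_{1i}=1/2$ for all $i$. For $t=1,\dots,T$:

1. obtain $h_t$ from the weak learner, called with weights $(w_{ti})_i$;
2. compute the edge $\eta_t=\mathbb E_i[w_{ti}\,y_ih_t(\boldsymbol x_i)]$;
3. set $\delta_t=a\eta_t$ and $H_t=H_{t-1}+\delta_th_t$;
4. set $w_{t+1,i}=(\delta_ty_ih_t(\boldsymbol x_i))\diamond w_{ti}$ for all $i$.

**Return** $H_T$.

---

**Convergence of RATBOOST** Let $R_t\doteq\mathbb E_i[F(y_iH_t(\boldsymbol x_i))]$ be the training loss after $t$ iterations, so that $R_0=F(0)$. One assumption is made on the weak classifiers:

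(M) there is $M>0$ with $\mathbb E_i[h_t^2(\boldsymbol x_i)]\le M^2$ for every $t$.

**Theorem 3** (Nock & Williamson, 2019, Theorem 7) *Run RATBOOST under the following conditions:*

*(i) (M) holds;*

*(ii) $a=2\varrho b/M^2$, where $|b-1|\le\pi$ for some $\pi\in[0,1)$.*

*Then, for every $z^*\ge0$, we have $R_T\le F(z^*)$ whenever*

$$\frac1{M^2}\sum_{t=1}^T\eta_t^2\ \ge\ \frac{F(0)-F(z^*)}{(1-\pi^2)\varrho}.\tag{5}$$

(proof in SM, Section 2) Under the weak learning assumption $|\eta_t|\ge\gamma>0$, formula (4) shows that (5) holds once

$$T\ \ge\ \frac{M^2}{(1-\pi^2)\gamma^2}\,\log\left(1+\frac{z^*}{2\varrho}\right).$$

**Quantized weights** Q-RATBOOST stores weights $\tilde w_{ti}$ that are rounded to a finite set after each update. It passes them to the weak learner, computes $\tilde\eta_t\doteq\mathbb E_i[\tilde w_{ti}\,y_ih_t(\boldsymbol x_i)]$, and uses $\delta_t=a\tilde\eta_t$.

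Let $w_{ti}$ still denote the weights given by the unrounded recursion of Step 4, with these same $\delta_t$ and $h_t$. Let $\eta_t$ be their edge. The quantization error is $\kappa_t\doteq|\tilde\eta_t-\eta_t|$, and the assumption on it is:

(Q) there is $\zeta>0$ with $\kappa_t\le(1-\zeta)|\tilde\eta_t|$ for every $t$.

We state the result with $\mu_t\doteq\max\{|\eta_t|,|\tilde\eta_t|\}$, so that it applies to either sequence of edges.

**Theorem 4** (cf. Nock & Williamson, 2019, Theorem 8) *Run Q-RATBOOST under the following conditions:*

*(i) (M) and (Q) hold;*

*(ii) $a=2\varrho b/M^2$, where $|b-\zeta|\le\pi$ for some $\pi\in[0,\zeta)$.*

*Then, for every $z^*\ge0$, we have $R_T\le F(z^*)$ whenever*

$$\frac1{M^2}\sum_{t=1}^T\mu_t^2\ \ge\ \frac{F(0)-F(z^*)}{(\zeta^2-\pi^2)\varrho}.\tag{6}$$

(proof in SM, Section 3) The proof does not use the rounding rule, which may be regular, adaptive or random.

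Our $\kappa_t$ measures the accumulated rounding error. The original definition can also be read as measuring only the latest rounding, and Lemma 9 of Nock & Williamson (2019), on grid sizes, appears to read it that way. Under that reading the theorem fails.

**Example 5** Take three examples and one weak classifier $h$ with margins $(1,1,-1)$. Let $\varrho=M=a=1$, $\zeta=1/2$ and $\pi=0$, and round to the nearest point of $\{1/8,\dots,7/8\}$.

At weights $1/2$ the edge is $1/6$. The update gives weights $(6/13,6/13,7/13)$, which all round back to $1/2$, so every iteration is the same. Each rounding changes the edge by only $1/26\le(1-\zeta)/6$, and the sum of squared edges diverges. However, $H_T=Th/6$, so

$$R_T-F(0)=\frac T{18}-\log\left(1+\frac T{12}\right)\longrightarrow+\infty.$$

## 6. Discussion and Conclusion

The Q-loss was designed to have a rational weight update. The same feature makes its analysis elementary: from (4), both boosting theorems follow by $\log x\le x-1$ and algebra. One does not even need to know that $F$ is differentiable or that $w=-F'$. The descent lemma remains the more general tool, since our chain uses the particular form of $F$.

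The constant $1/(4\varrho)$ in (1) gives exactly the published theorems. A sharp Taylor bound would give $1/(8\varrho)$, and this too can be obtained without a second derivative. In the notation of §1, freezing a denominator gives

$$|z'|-|z|-2\varrho\lambda=\int_{|z|}^{|z'|}\frac{x\,\mathrm dx}{2\varrho+x}\ \le\ \int_{|z|}^{|z'|}\frac{x\,\mathrm dx}{2\varrho+|z|}=\frac{zd+d^2/2}{2\varrho+|z|},$$

for either order of the endpoints. This variant is classical. Up to scaling and an additive constant, the even part of $F$ is the robust loss of Fair (1974), and the display is its usual quadratic majorization (see de Leeuw & Lange, 2009, for the general method).

## Supplementary Material

### 1. Proof of Lemma 2

Put $z'=z+d$, $s=2\varrho+|z|$, $s'=2\varrho+|z'|$ and $\lambda=\log(s'/s)$. The inequality $\log x\le x-1$, at $x=s'/s$ and at $x=s/s'$, gives

$$s\lambda\ \le\ |z'|-|z|\ \le\ s'\lambda.\tag{7}$$

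Use in turn (4), the right half of (7), its left half, and $zz'\le|zz'|$:

$$2\big(F(z')-F(z)\big)+d\ =\ |z'|-|z|-2\varrho\lambda\ \le\ |z'|\lambda\ \le\ \frac{|z'|(|z'|-|z|)}s\ \le\ \frac{z'd}s.\tag{8}$$

By (4), the last term equals $(1-2w(z))\,d+d^2/s$. Since $s\ge2\varrho$, subtracting $d$ and halving gives (1). ∎

### 2. Proof of Theorem 3

Since $w(0)=1/2$, induction with (3) gives $w_{ti}=w(y_iH_{t-1}(\boldsymbol x_i))$. Apply (1) with $z=y_iH_{t-1}(\boldsymbol x_i)$ and $d=\delta_ty_ih_t(\boldsymbol x_i)$, average over $i$, and use (M):

$$R_{t-1}-R_t\ \ge\ \delta_t\eta_t-\frac{M^2\delta_t^2}{4\varrho}.\tag{9}$$

For $\delta_t=2\varrho b\,\eta_t/M^2$, the right side is $(2b-b^2)\varrho\,\eta_t^2/M^2$, and $2b-b^2=1-(b-1)^2\ge1-\pi^2$. Summing over $t$ and using (5),

$$R_T\ \le\ F(0)-\frac{(1-\pi^2)\varrho}{M^2}\sum_{t=1}^T\eta_t^2\ \le\ F(z^*).\qquad∎$$

### 3. Proof of Theorem 4

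The derivation of (9) did not use the value of $\delta_t$, so (9) holds here too. Assumption (Q) gives $\kappa_t\le(1-\zeta)\mu_t$. (If $\zeta>1$, it forces $\kappa_t=\mu_t=0$.) One of the two edges has absolute value $\mu_t$ and the other differs from it by $\kappa_t$, so

$$\eta_t\tilde\eta_t\ \ge\ \mu_t^2-\mu_t\kappa_t\ \ge\ \zeta\mu_t^2.$$

Insert $\delta_t=2\varrho b\,\tilde\eta_t/M^2$ in (9). Since $b>0$ and $\tilde\eta_t^2\le\mu_t^2$,

$$R_{t-1}-R_t\ \ge\ \frac{(2b\zeta-b^2)\varrho}{M^2}\,\mu_t^2\ \ge\ \frac{(\zeta^2-\pi^2)\varrho}{M^2}\,\mu_t^2.$$

Sum over $t$ and use (6). ∎

### 4. Proof of Lemma 1

In this section, let $F$ and $w$ be *defined* by (4). We check that they are the functions of §3.

The function $w$ is a decreasing bijection from $\mathbb R$ to $(0,1)$, equal to $\varrho/(2\varrho+z)$ for $z\ge0$. Also $w(-z)=1-w(z)$ and $F(-z)=F(z)+z$. Substituting in (2) for $z\ge0$, and using these symmetries for $z<0$, we get $\ell_{-1}(w(z))=F(z)$ and $\ell_1(w(z))=F(z)+z$. Hence

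$$\underline L(p)=\inf_z\{F(z)+pz\}.\tag{10}$$

With the notation of SM Section 1, the equality in (8) and the right half of (7) give

$$2\big(F(z')-F(z)\big)+d\ \le\ \frac{|z'|(|z'|-|z|)}{s'}\ \le\ \frac{z'd}{s'}=(1-2w(z'))\,d.$$

That is, $F(z')+w(z')z'\le F(z)+w(z')z$ for all $z,z'$. So the infimum in (10) is attained where $w(z)=p$. Therefore $\underline L(p)-pz\le F(z)$ for all $p$ and $z$, with equality at $p=w(z)$. This shows that $F$ is the convex surrogate.

For $p=w(z)\le1/2$, we have $z=\varrho(1/p-2)$ and

$$\underline L(p)=F(z)+pz=\varrho\left(\log\frac p\varepsilon+1-2p\right),$$

whose derivative in $p$ is $z$. The symmetry $\underline L(1-p)=\underline L(p)$ extends $\underline L'(w(z))=z$ to all $z$, both one-sided derivatives at $1/2$ being $0$. Thus $\psi(w(z))=-z$, as required. ∎
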